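# The Exact Worst-Case Error of the Selective Mixup Gain Formula, for Any Variance and Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for long-tailed data are commonly judged by non-decomposable functions of the confusion matrix. SelMix fine-tunes for such a metric by estimating the gain of each mixup from class centroids. The known guarantee for this estimate needs a small total logit variance, and its constant is an unspecified polynomial in the number of classes. We remove both restrictions for Gaussian and strongly log-concave features, and we determine the optimal constants. The relative error in the softmax Jacobian is at most $\mathbb E\tanh^2(\sqrt v Z/2)$, where $Z$ is standard normal and $v$ measures the largest variance of a single logit difference. Equality is attained for every $v$ and every number of classes. A damped version of the estimate is exactly minimax among centroid-based formulas. We also strengthen the original guarantee for arbitrary features, and treat the unsmoothed confusion matrix for Gaussian features.

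## 1. Introduction

A deep classifier can be accurate on average and still fail on its rare classes. Practitioners therefore evaluate it by worst-case recall, by the geometric or harmonic mean of recalls, or by recall under coverage constraints. These **non-decomposable metrics (NDM)** depend on the whole confusion matrix, so no per-sample loss represents them directly.

Earlier work optimizes NDM through cost-sensitive losses, in the supervised setting (Narasimhan & Menon, 2021) and the semi-supervised one (Rangwani et al., 2022). SelMix (Ramasubramanian et al., 2023) instead fine-tunes a trained model on mixups of those class pairs that increase the metric most. Its main result (Theorem 3.1 there, formally Theorem G.1) approximates this increase, the *gain*, from the confusion matrix and the class centroids. With $K$ classes, the error is bounded by

$$\mathrm{poly}(K)\,\|\partial\psi/\partial C\|_F\,(\varepsilon+\tilde\varepsilon)+\text{second-order terms}. \tag{1}$$

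Here $\varepsilon$ measures the choice of smoothing, and $\tilde\varepsilon$ bounds the *sum* of the $K$ within-class logit variances. The later version (Ramasubramanian et al., 2024, Theorem 4.1) also has an additive error and a small-variance assumption. We know of no stronger guarantee for the formula. The leading term of (1) does not shrink with the update, although the gain does, and it grows with $K$ when each logit has a fixed variance.

In this paper, we find the optimal error bound for strongly log-concave features. **The bound holds at every variance, scales with the update, and has no explicit dependence on the number of classes or the feature dimension** (Theorem 3.1). Damping the estimate halves the first of its two constants. After damping, no centroid-based formula can improve either constant (Theorem 3.2). Under the original hypotheses alone, we obtain (1) with small explicit constants (Corollary 4.2).

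The core of our work is an exact comparison between the mean Jacobian of the softmax and the Jacobian at the mean softmax (Theorem 3.3). Approximate formulas for Gaussian softmax moments appear in Daunizeau (2017) and Mucsányi et al. (2025). The closest inequalities come from entropic optimal transport, where the mean Jacobian is the Hessian of the dual problem. Delalande (2022, Theorem 3.2) and Chizat et al. (2024) prove such comparisons with constants that depend on a bound for the domain or the cost. Letrouit & Manole (2026) study the related stability of unregularized transport from uniformly log-concave measures. The Birkhoff–Hopf theorem (Hopf, 1963) gives a bound of $\tanh$ type for bounded logits. Our contribution to this comparison is the exact constant at every temperature, with unbounded logits allowed.

## 2. Problem Setup

We consider $K\ge2$ classes with priors $\boldsymbol\pi=(\pi_k)$, a fixed feature extractor $g$, and a linear layer $W\in\mathbb R^{d\times K}$ with columns $W_l$. A bias is represented by a constant feature. Let $X_k=g(x)$ be the feature of a random instance of class $k$. We assume that it has finite second moments and write $z_k=\mathbb EX_k$ for the centroid.

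Let $\sigma$ denote the softmax. For a probability vector $p$ and $a\in\mathbb R^K$, put

$$J(p)=\operatorname{diag}(p)-pp^\top,\qquad |a|_p^2=a^\top J(p)a,\qquad \operatorname{osc}(a)=\max_la_l-\min_la_l .$$

The Jacobian of $\sigma$ at $u$ is $J(\sigma(u))$. The quantity $|a|_p$ is the standard deviation of $a_l$ for $l\sim p$, so

$$|a|_p\le \operatorname{osc}(a)/2\le\|a\|_2/\sqrt2. \tag{2}$$

**The gain.** As in the original analysis, the confusion matrix is smoothed. We use the softmax, so that its rows are

$$C_k=\pi_kp_k,\qquad p_k=\mathbb ES_k,\qquad S_k=\sigma(W^\top X_k).$$

This is the case $\varepsilon=0$ of (1). Section 4 covers other smoothings and the unsmoothed matrix.

Let the metric $\psi$ be differentiable at $C$, with any Lagrange multipliers held fixed. For a direction $V\in\mathbb R^{d\times K}$, put $a_k=\pi_k\,\partial\psi/\partial C_k$ and $b_k=V^\top z_k$. The gain is the directional derivative

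$$G=\nabla_V\psi=\sum_kG^{(k)},\qquad G^{(k)}=\mathbb E\big[a_k^\top J(S_k)V^\top X_k\big].$$

SelMix writes $C_k=\pi_k\sigma(\tilde C_k)$ and uses the estimate

$$\hat G=\sum_{k,l}\frac{\partial\psi}{\partial\tilde C_{kl}}V_l^\top z_k=\sum_k\hat G^{(k)},\qquad \hat G^{(k)}=a_k^\top J(p_k)b_k .$$

For a mixing weight $\beta\in[0,1)$ and a step size $\eta>0$, the direction of the $(i,j)$ mixup is

$$V=\zeta r^\top,\qquad \zeta=\beta z_i+(1-\beta)z_j,\qquad r=\eta\big(e_i-\sigma(W^\top\zeta)\big). \tag{3}$$

**Feature distributions.** We call $\xi\in\mathbb R^n$ *strongly log-concave* if its density is proportional to $e^{-\|x\|_2^2/2-\varphi(x)}$, where $\varphi:\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. Consider $X=\mu+B\xi$ with $BB^\top=\Sigma$.

- We write $X\in\mathrm{SLC}(\Sigma)$ if $\xi$ is strongly log-concave. Examples are $N(\mu,\Sigma)$ and its truncations to convex sets, such as the nonnegative orthant.
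- We write $X\in\mathrm{Lip}(\Sigma)$ if $\xi$ is a 1-Lipschitz image of a standard Gaussian vector. This covers Lipschitz networks applied to Gaussian latent variables. It contains $\mathrm{SLC}(\Sigma)$ by Fact B.2.

Given such a matrix $\Sigma_k$ for each class, define

$$v_k=\max_{l,m}\,(W_l-W_m)^\top\Sigma_k(W_l-W_m),\qquad \omega_k^2=\operatorname{tr}\big(J(p_k)V^\top\Sigma_kV\big).$$

Finally, with $Z$ standard normal, let

$$\theta(v)=\mathbb E\tanh^2(\sqrt v\,Z/2).$$

The function $\theta$ is continuous, increasing and smaller than one. Dominated convergence gives $\theta(v)\sim v/4$ as $v\to0$, and $1-\theta(v)\sim\sqrt{8/(\pi v)}$ as $v\to\infty$.

## 3. Optimal Gain Approximation for NDM

Since $\mathbb EJ(S_k)=J(p_k)-\operatorname{Cov}(S_k)$, the error of the estimate has two parts:

$$G^{(k)}-\hat G^{(k)}=-a_k^\top\operatorname{Cov}(S_k)\,b_k+R_k,\qquad R_k=\mathbb E\big[a_k^\top J(S_k)V^\top(X_k-z_k)\big]. \tag{4}$$

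The first comes from reading the Jacobian off the confusion matrix. The second comes from replacing features by centroids. Our main result bounds both. All proofs are in Appendix C.

**Theorem 3.1.** *Let $X_k\in\mathrm{SLC}(\Sigma_k)$ for every $k$. For all $W$ and $V$,*

$$|G-\hat G|\le\sum_k|a_k|_{p_k}\Big(\theta(v_k)\,|b_k|_{p_k}+\sqrt{v_k}\;\omega_k\Big). \tag{5}$$

*The damped estimate $\sum_k\big(1-\tfrac12\theta(v_k)\big)\hat G^{(k)}$ satisfies (5) with $\theta(v_k)/2$ in place of $\theta(v_k)$. If only $X_k\in\mathrm{Lip}(\Sigma_k)$ is assumed, both statements hold with $\theta(v)$ replaced by $v/(4+v)$.*

The product $|a_k|_{p_k}|b_k|_{p_k}$ is the Cauchy–Schwarz bound on $\hat G^{(k)}$ itself, and $\theta(v_k)$ is a relative error on that scale. In particular, rarely confused classes enter (5) with correspondingly small weight. The next theorem shows that the constants are exact.

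**Theorem 3.2.** *Fix $K\ge2$ and $v>0$. Let $\mathcal R$ be any function of $\psi,C,W,V$ and $(z_k,v_k,\omega_k)_k$. Suppose that*

$$|G-\mathcal R|\le\sum_k|a_k|_{p_k}\big(\alpha_1|b_k|_{p_k}+\alpha_2\,\omega_k\big)$$

*for every metric and every mixup direction (3), whenever $X_k\in\mathrm{SLC}(\Sigma_k)$ and $v_k\le v$ for all $k$. Then $\alpha_1\ge\theta(v)/2$ and $\alpha_2\ge\sqrt v$. If $\mathcal R=\hat G$, then $\alpha_1\ge\theta(v)$.*

The damped estimate therefore attains both minimax constants at once. The main step behind Theorem 3.1 is the following matrix inequality.

**Theorem 3.3.** *Let $\xi\in\mathbb R^n$ be strongly log-concave and let $u\in\mathbb R^K$. Let the rows of $A\in\mathbb R^{K\times n}$ have pairwise Euclidean distances at most $\sqrt v$. Put $S=\sigma(u+A\xi)$ and $p=\mathbb ES$. Then $\operatorname{Cov}(S)\preceq\theta(v)J(p)$. Equivalently,*

$$(1-\theta(v))\,J(p)\preceq\mathbb EJ(S)\preceq J(p).$$

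The proof first localizes to a line. Along a line, we show that the $K$-class Jacobian is a mixture of two-class Jacobians with positive semidefinite matrix weights (Lemma C.1). This reduces the problem to two classes with no loss in the constant.

For a mixup direction (3), the $k$-th term of (5) equals

$$|a_k|_{p_k}|r|_{p_k}\Big(\theta(v_k)\,|\zeta^\top z_k|+\sqrt{v_k\,\zeta^\top\Sigma_k\zeta}\Big).$$

By Theorem 3.2, removing the second summand requires more information than the centroids. For nonnegative features, a reweighted confusion matrix suffices.

**Corollary 3.4.** *Let $X_k\in\mathrm{SLC}(\Sigma_k)$ and $V=\zeta r^\top$. Suppose that $\zeta^\top X_k\ge0$ almost surely and $\zeta^\top z_k>0$ for all $k$. Put $p_k^\zeta=\mathbb E[(\zeta^\top X_k)S_k]/\zeta^\top z_k$. Then*

$$\Big|G-\sum_ka_k^\top J(p_k^\zeta)b_k\Big|\le\sum_k\theta(v_k)\,|a_k|_{p_k^\zeta}\,|b_k|_{p_k^\zeta}.$$

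## 4. Further Analysis

### 4.1. Comparison

Suppose that the within-class logits are Gaussian with covariance $\frac12I$ and that $K=1000$. Then $\tilde\varepsilon\ge500$ in (1), whereas $v_k=1$ and $\theta(v_k)\approx0.17$. The last two values stay the same for every $K$.

A relative bound does require some assumption on the shape of the distribution. Take two classes whose logit difference equals $t$ with probability $\delta=t^{-3}$ and $-t$ otherwise. As $t\to\infty$, its variance tends to zero, yet $\mathbb EJ(S)_{11}/J(p)_{11}\le e^{-t}/(\delta(1-\delta))\to0$.

An additive bound holds for all features, including those of an empirical validation set.

**Proposition 4.1.** *Put $\tilde\varepsilon_k=\operatorname{tr}\operatorname{Cov}(W^\top X_k)$ and $\tilde\varepsilon_k'=\operatorname{tr}\operatorname{Cov}(V^\top X_k)$. Then*

$$|G-\hat G|\le\sum_k\operatorname{osc}(a_k)\Big(\tfrac18\,\tilde\varepsilon_k\operatorname{osc}(b_k)+\tfrac12\sqrt{\tilde\varepsilon_k\tilde\varepsilon_k'}\Big). \tag{6}$$

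Both bounds carry over to the general smoothings allowed in the original theorem.

**Corollary 4.2.** *Let the confusion matrix have rows $\pi_k\bar p_k$. On a neighbourhood of $W$, suppose that the probability vectors $\bar p_k$ are twice continuously differentiable and satisfy $\|\bar p_k-p_k\|_\infty\le\varepsilon$. Form $a_k$, $G$ and $\hat G$ from this matrix. There is a constant $c'$ such that, for all sufficiently small $V$, the bounds (5) and (6) hold under their respective assumptions with the additional term*

$$2\sqrt K\,\varepsilon\sum_k\|a_k\|_2+c'\|V\|_F^2 .$$

*In particular, for arbitrary features with all $\tilde\varepsilon_k\le\tilde\varepsilon$, there is a constant $c''$ such that*

$$|G-\hat G|\le\|\boldsymbol\pi\|_2\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_F\big(2\sqrt K\,\varepsilon+\tilde\varepsilon\big)+c''\|V\|_F^2 .$$

The last bound implies Theorem G.1 of Ramasubramanian et al. (2023). For a balanced validation distribution, it replaces $\mathrm{poly}(K)(\varepsilon+\tilde\varepsilon)$ by $2\varepsilon+\tilde\varepsilon/\sqrt K$.

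### 4.2. Extension to the Unsmoothed Confusion Matrix

Theorem 3.3 remains informative as the temperature tends to zero. Let

$$c_{kl}=\mathbb P\big(\arg\max_mW_m^\top X_k=l\big).$$

In this subsection, $\psi$ and $a_k$ are evaluated at the true confusion matrix, whose rows are $\pi_kc_k$.

**Theorem 4.3.** *Let $X_k\sim N(z_k,\Sigma_k)$. Suppose that $h^\top W^\top\Sigma_kWh\ge\gamma_k\|h\|_2^2$ for all $h\perp\mathbf 1$, with $\gamma_k>0$. Then the true gain exists and equals $\sum_k(a_k^\top L_kb_k+R_k')$. The symmetric matrices $L_k$ do not depend on $\psi$ or $V$, and*

$$\sqrt{\frac8{\pi v_k}}\;J(c_k)\preceq L_k\preceq\sqrt{\frac{8\log(1/\min_lc_{kl})}{\gamma_k}}\;J(c_k),\qquad |R_k'|\le|a_k|_{c_k}\sqrt{\frac{2\operatorname{tr}(V^\top\Sigma_kV)}{\gamma_k}} .$$

*The lower bound on $L_k$ is an equality when $K=2$ and $c_k=(\frac12,\frac12)$.*

When run on the true confusion matrix, SelMix uses $J(c_k)$ in place of $L_k$. For isotropic logit noise we have $v_k=2\gamma_k$. The two matrices then agree, after scaling, within the spectral factor $\sqrt{2\pi\log(1/\min_lc_{kl})}$ at every noise level.

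## 5. Conclusion and Discussion

We have determined the optimal constants in the SelMix gain approximation for strongly log-concave features, at every variance and for every number of classes. Adding classes does not worsen these constants, and damping makes the formula minimax among centroid-based rules.

We do not claim optimality for the coefficient $v/(4+v)$, for the constants in Section 4.1, or for the upper bounds in Theorem 4.3. Our results concern the linear layer with a fixed feature extractor. They do not include the sampling error in $C$ and $z_k$, and we have not tested damping experimentally.

# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $\varsigma(x)=1/(1+e^{-x})$ | the sigmoid |
| $\ell=\varsigma'=\varsigma(1-\varsigma)$ | the logistic density; $1-\theta(v)=4\,\mathbb E\ell(\sqrt vZ)$ |
| $\Lambda(v)$ | $\theta(v)/(1-\theta(v))$ |
| $Z$ | a standard Gaussian variable or vector |
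| $e_l$, $\mathbf 1$ | the coordinate vectors and the all-ones vector of $\mathbb R^K$ |
| $\preceq$ | the positive semidefinite order |

## B. Results Used from the Literature

**Fact B.1** (Localization; Lovász & Simonovits, 1993). *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. There are points $x_0,x_1$ and an affine function $\lambda$, positive on $(0,1)$, such that*

$$\int_0^1f_i\big((1-t)x_0+tx_1\big)\lambda(t)^{n-1}\,dt>0\qquad(i=1,2).$$

**Fact B.2** (Caffarelli, 2000). *A strongly log-concave vector has the law of $\tau(Z)$ for a 1-Lipschitz map $\tau$ that is the gradient of a convex function. In dimension one, $\tau$ is thus nondecreasing.*

**Fact B.3** (Gaussian covariance identity; see Bobkov et al., 2001). *Let $f,h$ be Lipschitz, let $Z'$ be an independent copy of $Z$, and put $Z_t=tZ+\sqrt{1-t^2}Z'$. Then*

$$\operatorname{Cov}(f(Z),h(Z))=\int_0^1\mathbb E\langle\nabla f(Z),\nabla h(Z_t)\rangle\,dt .$$

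*In particular, $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|_2^2$.*

## C. Proofs of the Mathematical Results

The upper bounds are proved one class at a time, for an arbitrary vector $a_k$. We drop the index $k$ when possible.

### C.1. Proof of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* Write $X=\mu+B\xi$, $u=W^\top\mu$ and $A=W^\top B$. The rows $A_l=B^\top W_l$ have pairwise distances at most $\sqrt v$. In both cases of the theorem, we may take $\xi=\tau(Z)$ with $\tau$ 1-Lipschitz.

*The first term of (4).* In the SLC case, Theorem 3.3 (proved in C.3) gives $0\preceq\operatorname{Cov}(S)\preceq\theta J(p)$ with $\theta=\theta(v)$.

In the Lip case, let $m(x)=a^\top\sigma(u+Ax)$ and abbreviate $\sigma=\sigma(u+Ax)$. For a unit vector $e$, Cauchy–Schwarz and (2) give

$$|\partial_em|=|a^\top J(\sigma)Ae|\le|a|_\sigma\sqrt v/2 .$$

By Fact B.3,

$$\operatorname{Var}m(\xi)\le\tfrac v4\,a^\top\mathbb EJ(S)\,a=\tfrac v4\big(|a|_p^2-\operatorname{Var}m(\xi)\big).$$

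This is the same matrix bound with $\theta=v/(4+v)$.

In either case, $\operatorname{Cov}(S)-\frac\theta2J(p)$ is symmetric and lies between $-\frac\theta2J(p)$ and $\frac\theta2J(p)$. Hence

$$|a^\top\operatorname{Cov}(S)b|\le\theta|a|_p|b|_p,\qquad \big|a^\top\big(\operatorname{Cov}(S)-\tfrac\theta2J(p)\big)b\big|\le\tfrac\theta2|a|_p|b|_p .$$

These are the required first terms for the original and the damped estimate.

*The second term of (4).* Put $U_l=B^\top V_l$, and let a bar denote the average over $l$ with weights $\sigma=\sigma(u+Ax)$. Then $R=\mathbb E\langle\xi-\mathbb E\xi,F(\xi)\rangle$, where

$$F(x)=\sum_l\sigma_l(a_l-\bar a)(U_l-\bar U).$$

Since $\nabla\sigma_l=\sigma_l(A_l-\bar A)$, the Jacobian of $F$ is

$$DF(x)=\sum_l\sigma_l(a_l-\bar a)(U_l-\bar U)(A_l-\bar A)^\top .$$

It is bounded, so Fact B.3 applies to the coordinates of $\tau$ and $F\circ\tau$. Summing over coordinates gives

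$$R=\int_0^1\mathbb E\operatorname{tr}\big(D\tau(Z)^\top DF(\tau(Z_t))\,D\tau(Z_t)\big)\,dt .$$

The operator norm of $D\tau$ is at most one, so $|R|$ is at most the expected nuclear norm of $DF(\xi)$. Using $\|A_l-\bar A\|_2\le\sqrt v$ and Cauchy–Schwarz, we obtain

$$|R|\le\sqrt v\;\mathbb E\sum_lS_l|a_l-\bar a|\,\|U_l-\bar U\|_2\le\sqrt v\,\big(a^\top\mathbb EJ(S)a\big)^{1/2}\big(\operatorname{tr}(\mathbb EJ(S)\,V^\top\Sigma V)\big)^{1/2}.$$

Since $\mathbb EJ(S)\preceq J(p)$, this is at most $\sqrt v\,|a|_p\,\omega$. Summing over the classes completes the proof. □

*Proof of Corollary 3.4.* Let $\mathbb E^\zeta$ denote expectation after reweighting by $\zeta^\top X/\zeta^\top z$. Then $G^{(k)}=a^\top\mathbb E^\zeta[J(S)]\,b$ and $p^\zeta=\mathbb E^\zeta S$. The reweighting multiplies the density of $\xi$ by the positive part of an affine function, which is log-concave. Thus $\xi$ remains strongly log-concave, and Theorem 3.3 gives

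$$0\preceq J(p^\zeta)-\mathbb E^\zeta J(S)\preceq\theta(v)J(p^\zeta).$$

The claim follows by Cauchy–Schwarz. □

### C.2. Proof of Theorem 3.2

We take $\eta=1$, since another value multiplies all gains and bounds below by $\eta$. Let $d=2$ and $\psi=C_{11}/\pi_1$, so that $a_1=e_1$ and $a_k=0$ for $k>1$. Let $W_1=(1,0)^\top$ and $W_l=0$ for $l>1$. The feature of class 1 is

$$X_1=(T+\log(K-1),\;T')^\top,$$

with $T,T'$ specified below. Its softmax vector has first entry $\varsigma(T)$, and the other entries are equal. Hence $p_1$ is determined by $P=\mathbb E\varsigma(T)$.

The other classes have constant features. Choose $z_2$ so that $\beta z_1+(1-\beta)z_2=(0,1)^\top$. The $(1,2)$ mixup then has $\zeta=(0,1)^\top$ and $r=e_1-\mathbf 1/K$. Since $J(\cdot)\mathbf 1=0$,

$$G=\mathbb E[T'\ell(T)],\qquad \hat G=P(1-P)\,\mathbb ET'.$$

The assumed error bound becomes

$$P(1-P)\big(\alpha_1|\mathbb ET'|+\alpha_2\sqrt{(\Sigma_1)_{22}}\big).$$

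*The first constant.* Take $T'=1$ and $T=\epsilon\sqrt vZ$ with $0<\epsilon\le1$. All these distributions lie in $\mathrm{SLC}(\operatorname{diag}(v,0))$. They have $P=1/2$ and give the same arguments to $\mathcal R$. The gain is $(1-\theta(v))/4$ at $\epsilon=1$ and tends to $1/4$ as $\epsilon\to0$. The allowed error is $\alpha_1/4$, so $\alpha_1\ge\theta(v)/2$. For $\mathcal R=\hat G=1/4$, the case $\epsilon=1$ gives $\alpha_1\ge\theta(v)$.

*The second constant.* Take $T=\sqrt vZ-t$ and $T'=\pm Z$, and let $\Sigma_1$ be the covariance of $X_1$. Both signs give the same arguments to $\mathcal R$. By Gaussian integration by parts, the gains are $\pm\sqrt v\,\mathbb E\ell'(T)$. Therefore

$$\alpha_2P(1-P)\ge\sqrt v\,|\mathbb E\ell'(T)|.$$

Both $\varsigma(x)$ and $\ell'(x)$ are bounded in absolute value by $e^x$, and are asymptotic to $e^x$ as $x\to-\infty$. By dominated convergence, $e^tP$ and $e^t\mathbb E\ell'(T)$ both tend to $e^{v/2}$ as $t\to\infty$. Thus $\alpha_2\ge\sqrt v$. □

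### C.3. Proof of Theorem 3.3

We derive the theorem from three lemmas, which are stated and proved afterwards.

*Proof.* Since $\theta$ is continuous, we may assume that the row distances are strictly smaller than $\sqrt v$.

We may also assume that the density $\rho$ of $\xi$ is continuous and positive. Indeed, $\varphi$ is the increasing limit of maxima of finitely many affine functions, and the moments of $S$ converge along this approximation by dominated convergence.

Fix $a\in\mathbb R^K$ and put

$$m(x)=a^\top\sigma(u+Ax),\qquad q(x)=|a|^2_{\sigma(u+Ax)},\qquad\Lambda=\Lambda(v).$$

Since $|a|_p^2=\operatorname{Var}m(\xi)+\mathbb Eq(\xi)$, we must show that $\operatorname{Var}m(\xi)\le\Lambda\,\mathbb Eq(\xi)$.

Subtract a constant from $a$ so that $\mathbb Em(\xi)=0$, and put $M=\|a\|_\infty$. Suppose for a contradiction that $\mathbb E[m^2-\Lambda q]>\delta>0$. We handle the constraint on the mean by a perturbation, as in Kannan et al. (1995). For $\epsilon>0$, apply Fact B.1 to

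$$f_1=(m+\epsilon^2)\rho,\qquad f_2=(m^2-\Lambda q-\delta-m/\epsilon)\rho .$$

Let $\nu$ be the probability measure on the resulting segment with weight proportional to $\rho\lambda^{n-1}$. The two positive integrals imply

$$-\epsilon^2<\mathbb E_\nu m<\epsilon M^2,\qquad \mathbb E_\nu[m^2-\Lambda q]>\delta-\epsilon .$$

For sufficiently small $\epsilon$, it follows that

$$\operatorname{Var}_\nu m>\Lambda\,\mathbb E_\nu q. \tag{7}$$

In particular, the segment is not a point. Parametrize its line as $x_*+te$, where $\|e\|_2=1$ and $x_*\perp e$. Under $\nu$, the density of $t$ is $e^{-t^2/2}$ times a log-concave function, so $t$ is strongly log-concave.

On this line the logits are $u+Ax_*+Ty$, with $T=\sqrt v\,t$ and $y=Ae/\sqrt v$. We have $\operatorname{osc}(y)<1$. Lemma C.3 shows that $T$ satisfies the hypothesis of Lemma C.2, whose conclusion contradicts (7). □

The first lemma is the central step. Its scalar case $y^\top Hy\ge0$ is a form of a known fact about generalized gamma convolutions (see Bondesson, 1992), but we need positivity of the whole matrix. The complex singularities of the softmax have also been used to study step sizes (Sao, 2026).

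**Lemma C.1.** *Let $u,y\in\mathbb R^K$, where $y$ has distinct entries and $\operatorname{osc}(y)<1$. There is a continuous integrable function $H$ from $\mathbb R$ to the real positive semidefinite $K\times K$ matrices such that*

$$J(\sigma(u+xy))=\int_{\mathbb R}\ell(x-s)H(s)\,ds\quad(x\in\mathbb R),\qquad \int_{\mathbb R}y^\top H(s)y\,ds=\operatorname{osc}(y).$$

*Proof.* Adding a constant to the entries of $y$ changes neither the softmax nor the quadratic forms of the matrices constructed below. We may therefore assume $|y_l|<1/2$ for all $l$. For complex $w$, put

$$E_l(w)=e^{u_l+wy_l},\qquad N(w)=\sum_lE_l(w),\qquad\sigma_l(w)=E_l(w)/N(w).$$

There is $\delta>0$ such that $\operatorname{Re}E_l\ge\delta|E_l|$ for all $l$ on an open strip containing $|\operatorname{Im}w|\le\pi$. On this strip, $\sigma_l$ is holomorphic and $|\sigma_l(w)|\le\sigma_l(\operatorname{Re}w)/\delta$. Define

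$$\mathcal J(w)=\operatorname{diag}\sigma(w)-\sigma(w)\sigma(w)^\top=\sum_{l<m}\sigma_l(w)\sigma_m(w)(e_l-e_m)(e_l-e_m)^\top .$$

Because the $y_l$ are distinct, $\mathcal J$ decays exponentially as $|\operatorname{Re}w|\to\infty$, uniformly on the strip. Set

$$H(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal J(x+it)\,dt=\frac1\pi\int_0^\pi\operatorname{Re}\mathcal J(x+it)\,dt .$$

This function is real, symmetric, continuous and integrable.

*The two identities.* We use the Fourier transform $\hat f(\kappa)=\int f(x)e^{-i\kappa x}dx$. Shifting the contour shows that $\mathcal J(\cdot+it)$ has transform $e^{-t\kappa}\hat{\mathcal J}(\kappa)$. Hence

$$\hat H(\kappa)=\frac{\sinh\pi\kappa}{\pi\kappa}\,\hat{\mathcal J}(\kappa).$$

The logistic density has transform $\pi\kappa/\sinh\pi\kappa$, so $\mathcal J=\ell*H$ on the real line. It follows that

$$\int y^\top Hy=\int y^\top\mathcal Jy=\big[y^\top\sigma(u+xy)\big]_{x=-\infty}^{x=\infty}=\operatorname{osc}(y).$$

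*Positivity.* We have $H\mathbf 1=0$, so fix a nonconstant real vector $a$. Put $q(w)=a^\top\mathcal J(w)a$ and $m(w)=\sum_la_l\sigma_l(w)$. Since $\sum_lE_l(a_l-m)=0$, we may replace one factor $a_l-m$ by its complex conjugate in the following sum:

$$Nq=\sum_lE_l(a_l-m)^2=\sum_lE_l\,|a_l-m|^2 .$$

Consequently, throughout the strip,

$$\operatorname{Re}N>0\qquad\text{and}\qquad\operatorname{Re}(Nq)>0. \tag{8}$$

Let $\Phi$ be the holomorphic primitive of $q$ with $\Phi(0)=0$. It is real on the real axis, so

$$\operatorname{Im}\Phi(x+it)=\int_0^t\operatorname{Re}q(x+is)\,ds .$$

This function vanishes at $t=0$ and equals $\pi\,a^\top H(x)a$ at $t=\pi$. It tends to zero as $|x|\to\infty$, uniformly for $0\le t\le\pi$.

Suppose that it is negative somewhere on $0\le\operatorname{Im}w\le\pi$. It then attains a negative minimum over that region at a point $w_0$ with $\operatorname{Im}w_0>0$. Put $w_\epsilon=w_0-i\epsilon N(w_0)$. By the first inequality in (8), $0<\operatorname{Im}w_\epsilon<\pi$ for small $\epsilon>0$. By the second,

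$$\operatorname{Im}\Phi(w_\epsilon)=\operatorname{Im}\Phi(w_0)-\epsilon\operatorname{Re}(Nq)(w_0)+O(\epsilon^2)<\operatorname{Im}\Phi(w_0).$$

This contradicts minimality. Hence $a^\top H(x)a\ge0$ for every $x$. □

**Lemma C.2.** *Let $T$ be a real random variable and let $\Lambda\ge0$. Suppose that*

$$\operatorname{Var}\varsigma(T-s)\le\Lambda\,\mathbb E\ell(T-s)\qquad\text{for all }s\in\mathbb R. \tag{9}$$

*Then, for all $u,a,y\in\mathbb R^K$ with $\operatorname{osc}(y)<1$,*

$$\operatorname{Var}\big(a^\top\sigma(u+Ty)\big)\le\Lambda\,\mathbb E|a|^2_{\sigma(u+Ty)} .$$

*Proof.* By bounded convergence, we may assume that $y$ has distinct entries. Let $H$ be given by Lemma C.1, and put $m(x)=a^\top\sigma(u+xy)$. Integrating $m'(x)=a^\top J(\sigma(u+xy))y$ gives

$$m(x)=m(-\infty)+\int\varsigma(x-s)\,a^\top H(s)y\,ds .$$

Since $H(s)\succeq0$, we have $|a^\top Hy|\le(a^\top Ha)^{1/2}(y^\top Hy)^{1/2}$. Minkowski's integral inequality, (9) and Cauchy–Schwarz now give

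$$\begin{aligned}
\operatorname{Var}m(T)&\le\Big(\int|a^\top H(s)y|\,\sqrt{\operatorname{Var}\varsigma(T-s)}\;ds\Big)^2\\
&\le\Lambda\int y^\top H(s)y\,ds\;\int a^\top H(s)a\;\mathbb E\ell(T-s)\,ds\\
&=\Lambda\operatorname{osc}(y)\;\mathbb E|a|^2_{\sigma(u+Ty)} .
\end{aligned}$$

As $\operatorname{osc}(y)<1$, the lemma follows. □

The last lemma solves the two-class problem. Its third-cumulant step is a one-variable, reversed form of the Griffiths–Hurst–Sherman inequality (compare Ellis et al., 1976).

**Lemma C.3.** *If $\xi\in\mathbb R$ is strongly log-concave and $v>0$, then $T=\sqrt v\,\xi$ satisfies (9) with $\Lambda=\Lambda(v)$.*

*Proof.* Put $Y_1=\varsigma(T-s)$ and $P=\mathbb EY_1$. Since $P(1-P)=\operatorname{Var}Y_1+\mathbb E\ell(T-s)$, it suffices to show that $\operatorname{Var}Y_1\le\theta(v)P(1-P)$.

*Reduction to a Gaussian.* Write $\xi=\tau(Z)$ as in Fact B.2. Choose $t$ so that $Y_2=\varsigma(t+\sqrt vZ)$ also has mean $P$. The difference of the two sigmoid arguments is $t+s+\sqrt v(z-\tau(z))$. It is continuous and nondecreasing in $z$, and it vanishes at some $z_0$ because the means agree. The sum $Y_1+Y_2$ is also nondecreasing in $Z$. If $c$ is its value at $z_0$, then

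$$\mathbb EY_2^2-\mathbb EY_1^2=\mathbb E\big[(Y_2-Y_1)(Y_1+Y_2-c)\big]\ge0 .$$

It therefore suffices to bound $\operatorname{Var}Y_2$.

*The Gaussian case.* Put $P(t)=\mathbb E\varsigma(t+\sqrt vZ)$, so that $\operatorname{Var}Y_2=P(1-P)-P'$. At $t=0$, the ratio $P'/(P(1-P))$ equals $1-\theta(v)$. We show that this is its minimum. Define

$$Q(x)=\frac{x^2}{2v}+\log\cosh\frac x2,\qquad\mathcal K(\lambda)=\log\int e^{\lambda x-Q(x)}dx .$$

From $\varsigma(\pm x)=e^{\pm x/2}/(2\cosh(x/2))$, we obtain

$$\log\frac{P(t)}{1-P(t)}=\mathcal K\Big(\frac tv+\frac12\Big)-\mathcal K\Big(\frac tv-\frac12\Big),\qquad \frac{P'}{P(1-P)}=\frac1v\int_{t/v-1/2}^{t/v+1/2}\mathcal K''(\lambda)\,d\lambda .$$

The function $\mathcal K''$ is even. The last integral is therefore minimal at $t=0$, provided that $\mathcal K'''(\lambda)\ge0$ for $\lambda\ge0$.

Fix $\lambda\ge0$. Let $f$ be the density proportional to $e^{\lambda x-Q(x)}$, and let $\mu=\mathcal K'(\lambda)\ge0$ be its mean. For $x\ge0$, put $D(x)=\log f(\mu+x)-\log f(\mu-x)$. The function $Q''(x)=1/v+\frac14\operatorname{sech}^2(x/2)$ decreases in $|x|$, so

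$$D''(x)=Q''(\mu-x)-Q''(\mu+x)\ge0 .$$

Since $D(0)=0$, the ratio $D(x)/x$ is nondecreasing. The function $\Delta(x)=f(\mu+x)-f(\mu-x)$ has the sign of $D$, and $\int_0^\infty x\Delta(x)\,dx=0$. Hence there is a finite $x_0\ge0$ with $\Delta\le0$ on $[0,x_0]$ and $\Delta\ge0$ on $[x_0,\infty)$. Therefore

$$\mathcal K'''(\lambda)=\int_0^\infty x^3\Delta(x)\,dx=\int_0^\infty x(x^2-x_0^2)\Delta(x)\,dx\ge0 .\qquad\square$$

### C.4. Proof of Proposition 4.1 and Corollary 4.2

*Proof of Proposition 4.1.* By (2), $|h^\top J(\sigma)a|\le\operatorname{osc}(a)\|h\|_2/\sqrt8$. Thus $u\mapsto a^\top\sigma(u)$ is $\operatorname{osc}(a)/\sqrt8$-Lipschitz. Comparing two independent copies of $W^\top X$ gives

$$\operatorname{Var}(a^\top S)\le\operatorname{osc}(a)^2\,\tilde\varepsilon_k/8 .$$

The same holds for $b$. By Cauchy–Schwarz, the first term of (4) is at most $\operatorname{osc}(a)\operatorname{osc}(b)\tilde\varepsilon_k/8$ in absolute value.

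The Hessian of $a^\top\sigma(u)$ has quadratic form $\sum_l\sigma_l(a_l-\bar a)(h_l-\bar h)^2$, where bars denote $\sigma$-averages. By (2), its absolute value is at most $\operatorname{osc}(a)\|h\|_2^2/2$. Hence $u\mapsto J(\sigma(u))a$ is $\operatorname{osc}(a)/2$-Lipschitz. Since $X-z$ is centred,

$$|R|=\Big|\mathbb E\big\langle J(S)a-J(\sigma(W^\top z))a,\;V^\top(X-z)\big\rangle\Big|\le\tfrac12\operatorname{osc}(a)\sqrt{\tilde\varepsilon_k\tilde\varepsilon_k'} .\qquad\square$$

*Proof of Corollary 4.2.* Take $V$ so small that $W\pm V$ lie in a fixed closed ball inside the given neighbourhood, and that $\|b_k\|_2\le1/3$ for all $k$. Put $\delta(t)=(\bar p-p)(W+tV)$. The error for one class is

$$a^\top\nabla_V\bar p-a^\top J(\bar p)b=\big[a^\top\nabla_Vp-a^\top J(p)b\big]+a^\top\delta'(0)+a^\top\big(J(p)-J(\bar p)\big)b .$$

The bracket is the quantity bounded in the proofs of (5) and (6).

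On $[-1,1]$ we have $\|\delta\|_2\le\sqrt K\varepsilon$. We also have $\|\delta''\|_2=O(\|V\|_F^2)$, by the smoothness of $\bar p$ and the finite second moments of $X$. Taylor's formula gives

$$\|\delta'(0)\|_2\le\tfrac12\|\delta(1)-\delta(-1)\|_2+O(\|V\|_F^2)\le\sqrt K\varepsilon+O(\|V\|_F^2).$$

The operator norm of $J(p)-J(\bar p)$ is at most $3\|p-\bar p\|_2\le3\sqrt K\varepsilon$. These bounds prove the first assertion.

For the second, use $\operatorname{osc}(b_k)\le1$ and $\operatorname{osc}(a_k)\le\sqrt2\|a_k\|_2$. The $k$-th term of (6) is then at most

$$\sqrt2\,\|a_k\|_2\big(\tfrac38\tilde\varepsilon_k+\tfrac14\tilde\varepsilon_k'\big)\le\|a_k\|_2\,\tilde\varepsilon+O(\|V\|_F^2).$$

Finally, $\sum_k\|a_k\|_2\le\|\boldsymbol\pi\|_2\|\partial\psi/\partial C\|_F$. □

### C.5. Proof of Theorem 4.3

Let the columns of $O\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. The vector $U=O^\top W^\top X$ is Gaussian with covariance $\Gamma\succeq\gamma I$. The prediction $Y=\arg\max_l(OU)_l$ is almost surely unique, and every $c_l$ is positive. Put

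$$Z=\Gamma^{-1/2}(U-\mathbb EU),\qquad M=\Gamma^{-1/2}O^\top V^\top\Sigma WO\,\Gamma^{-1/2}.$$

Along $W+tV$, the law of $U$ is a smooth family of nondegenerate Gaussians for small $t$. The derivative of its log-density at $t=0$ is

$$Z^\top\Gamma^{-1/2}O^\top b+Z^\top MZ-\operatorname{tr}M .$$

Differentiating under the integral gives $\nabla_V(a^\top c)=a^\top Lb+R'$, where

$$L=\mathbb E[e_YZ^\top]\,\Gamma^{-1/2}O^\top,\qquad R'=\operatorname{Cov}(a_Y,Z^\top MZ).$$

*The remainder.* We have $\operatorname{Var}a_Y=|a|_c^2$ and $\operatorname{Var}(Z^\top MZ)\le2\|M\|_F^2$. The matrix $\Sigma^{1/2}WO\Gamma^{-1/2}$ has orthonormal columns, so $\|M\|_F^2\le\operatorname{tr}(V^\top\Sigma V)/\gamma$. Cauchy–Schwarz gives the bound on $R'$.

*The lower bound.* For $\lambda>0$, let $S^\lambda=\sigma(\lambda W^\top X)=\sigma(\lambda OU)$. Gaussian integration by parts and Theorem 3.3 give

$$\mathbb E[S^\lambda Z^\top]\,\Gamma^{-1/2}O^\top=\lambda\,\mathbb EJ(S^\lambda)\succeq\lambda\big(1-\theta(\lambda^2v)\big)J(\mathbb ES^\lambda).$$

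As $\lambda\to\infty$, we have $S^\lambda\to e_Y$ almost surely. By dominated convergence, the left side tends to $L$ and the right side tends to $\sqrt{8/(\pi v)}\,J(c)$. For $K=2$ and $c=(\frac12,\frac12)$, direct differentiation gives $L_{11}=1/\sqrt{2\pi v}$, which is equality.

*The upper bound.* As a limit of the matrices $\lambda\mathbb EJ(S^\lambda)$, the matrix $L$ is symmetric, with zero row sums and nonpositive off-diagonal entries. Hence

$$a^\top La=\sum_{l<m}|L_{lm}|(a_l-a_m)^2\le2\sum_lL_{ll}(a_l-c^\top a)^2 .$$

Here $L_{ll}=c_l\,\mathbb E[N_l\mid Y=l]$, where $N_l=Z^\top\Gamma^{-1/2}O^\top e_l$ is a centred Gaussian of variance at most $1/\gamma$. For $s>0$, Jensen's inequality gives

$$\exp\big(s\,\mathbb E[N_l\mid Y=l]\big)\le e^{s^2/(2\gamma)}/c_l .$$

Optimizing over $s$ yields $L_{ll}\le c_l\sqrt{2\log(1/c_l)/\gamma}$. Substituting this into the bound on $a^\top La$ completes the proof. □
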